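\documentclass[a4paper,12pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}

\title{Coherence, elicitability and sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forecasts of a risk measure can be ranked by their average scores if the risk measure is elicitable. When each forecast is scored against one observation, Ziegel (2016) showed that the only elicitable law-invariant coherent risk measures are expectiles. We determine how many observations per forecast are needed to remove this obstruction. Let the score be square integrable, and let the number of observations be stochastically bounded by a random variable $N$ with finite variance. If the series $\sum_n n^{-3/2}(-\log \prob(N\ge n))^{1/2}$ converges, then a law-invariant coherent risk measure is elicitable exactly when it puts no weight on the worst case. If the series diverges, then no coherent tail risk measure is elicitable, even with adaptive sampling. In particular, expected shortfall can be elicited on its own from $1+\varepsilon$ observations on average, and a sample size with tail $\exp(-n/\log^\beta n)$ suffices if and only if $\beta>2$. With a fixed number $n$ of observations, forecasts of expected shortfall can be ranked up to a tolerance of order $n^{-2}$, and this order is optimal.
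\end{abstract}

\section{Introduction}\label{sec:intro}

Let $Y$ be the loss of a financial position, with distribution function $F_Y$. Its \emph{expected shortfall (ES)} at level $\alpha\in(0,1]$ is
\[
\ES_\alpha(Y)=\frac1\alpha\int_{1-\alpha}^1F_Y^{-1}(v)\,dv .
\]
We count losses as positive, and small values of $\alpha$ correspond to extreme losses. ES is coherent in the sense of \citet{Artzner1999}, and for $\alpha<1$ it depends only on the upper tail of $Y$. However, it is not \emph{elicitable}: there is no score, computed from a forecast and a realized loss, whose expectation is always uniquely minimized by the true ES \citep{Gneiting2011}. \citet{Ziegel2016} proved that the same holds for every law-invariant coherent risk measure that is not an expectile; see also \citet{Weber2006}, \citet{BelliniBignozzi2015} and \citet{Delbaen2016}. She left open whether point forecasts of ES and of other spectral risk measures can be ranked in some other sound way.

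There are two natural ways to proceed. One is to ask the forecaster for more. \citet{FisslerZiegel2016} showed that ES is elicitable together with value at risk, and this approach has been developed by \citet{FrongilloKash2021} and \citet{FisslerLiu2024}, among others. What is ranked is then a vector of forecasts, and the forecaster with the correct ES may lose because of the other components.

The other is to keep the forecast as it is, and to score it against several observations from the same distribution. Such scores were studied by \citet{Casalaina2017} for a fixed number of observations, mainly on finite outcome spaces. \citet{Frongillo2019} suggested applying them to risk measures, using losses from nearby days. This leads to the question of the present paper. How many observations does it take to elicit a coherent risk measure?

We allow the number of observations to be random, and even to be chosen adaptively. We require only that it be stochastically bounded by a given random variable $N$ with finite variance, and that the score be square integrable, uniformly on bounded sets. The answer is governed by the series
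\begin{equation}\label{eq:Lambda}
\Lambda(N)=\sum_{n=1}^\infty n^{-3/2}\sqrt{-\log\prob(N\ge n)}.
\end{equation}
If $\Lambda(N)<\infty$, then every law-invariant coherent risk measure is elicitable, except for those that put positive weight on the essential supremum. If $\Lambda(N)=\infty$, then no coherent risk measure that depends only on the tail is elicitable. This is Theorem~\ref{thm:main}. In particular, ES is elicitable if and only if $\Lambda(N)<\infty$, and as soon as ES is elicitable, so is every weakly continuous functional; see Corollary~\ref{cor:ES}.

The criterion depends only on the far tail of $N$. No fixed number of observations is enough for ES, and neither is a geometric number with any mean. Yet there is a strictly consistent score that asks for a second observation with arbitrarily small probability, and whose sample size has tail $\exp(-n/\log^3n)$. For a fixed number $n$ of observations we also determine how far ES is from being elicitable. Theorem~\ref{thm:fixed} shows that the best tolerance in ranking forecasts is of order $n^{-2}$.

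The closest earlier results on random sample sizes concern the simulation of an $f(p)$-coin from tosses of a $p$-coin \citep{KeaneOBrien1994}. \citet{NacuPeres2005} showed that exponential tails for the number of tosses correspond to real analytic $f$. That is a problem of unbiased estimation, and it does not decide elicitability in either direction. Expectiles are elicitable from one observation although they are not smooth functions of the distribution. ES is elicitable for many $N$ for which it has no unbiased estimator of bounded variance. The analytic tools that we borrow are credited where they are used.

Section~\ref{sec:elicit} defines elicitability from a random number of observations, and Section~\ref{sec:risk} collects what we need about coherent risk measures. The results are stated and proved in Section~\ref{sec:main}. Their scope and some open questions are the subject of Section~\ref{sec:disc}.

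\section{Elicitability}\label{sec:elicit}

Let $\mathcal P_K$ be the set of probability measures on $[-K,K]$, and let $\mathcal P=\bigcup_K\mathcal P_K$. Under $\prob_P$, the observations $Y_1,Y_2,\dots$ are independent with distribution $P$, and $\zeta$ is an independent uniform random variable that may be used for randomization.

A \emph{sequential score} assigns to each forecast $x\in\R$ a stopping time $\tau_x\ge1$ of the filtration $\sigma(\zeta,Y_1,\dots,Y_n)$ and a real-valued score
\[
S_x=s(x,\zeta,Y_1,\dots,Y_{\tau_x}).
\]
Both are Borel functions of $(x,\zeta,Y_1,Y_2,\dots)$. No continuity in $x$ is assumed. We write $\bar s(x,P)=\E_PS_x$.

Throughout the paper, $N$ is a random variable with values in $\{1,2,\dots\}$ and $\E N^2<\infty$. We put
\[
\omega(n)=-\log\prob(N\ge n)\in[0,\infty],\qquad n\ge0 .
\]

\begin{defn}\label{def:adm}
A sequential score is \emph{$N$-admissible} if $\prob_P(\tau_x\ge n)\le\prob(N\ge n)$ for all $x$, $n$ and $P\in\mathcal P$, and if for every $K$
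\begin{equation}\label{eq:L2}
\sup\{\E_PS_x^2\;|\;|x|\le K,\ P\in\mathcal P_K\}<\infty .
\end{equation}
\end{defn}

\begin{defn}\label{def:elicit}
A functional $\nu:\mathcal P\to\R$ is \emph{$N$-elicitable} if some $N$-admissible score is \emph{strictly consistent} for it, that is,
\[
\bar s(\nu(P),P)<\bar s(x,P)\qquad\text{for all }P\in\mathcal P\text{ and }x\ne\nu(P).
\]
\end{defn}

For $N\equiv1$ this is the usual notion of elicitability, with locally bounded scores. In general, each forecast case comes with a block of observations, and forecasters are ranked by their average score over many blocks. The distribution may change arbitrarily from one block to the next. Condition \eqref{eq:L2} ensures that these averages have standard errors.

\begin{rem}
A condition such as \eqref{eq:L2} is needed for the tail of $N$ to matter. Let $s(x,Y_1,\dots,Y_{N'})$ be an integrable score with an independent sample size $N'$, and let $N$ be any independent unbounded sample size. Then
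\[
\sum_{k=1}^N\frac{\prob(N'=k)}{\prob(N\ge k)}\,s(x,Y_1,\dots,Y_k)
\]
is integrable and has the same expectation. Thus, without a bound on the variance, arbitrarily rare long samples can be compensated by arbitrarily large scores.
\end{rem}

Since $\omega$ is increasing, the series \eqref{eq:Lambda} converges if and only if
\begin{equation}\label{eq:dyadic}
\sum_{j=0}^\infty\big(2^{-j}\omega(2^j)\big)^{1/2}<\infty .
\end{equation}
It diverges for bounded, Poisson and geometric $N$. It converges for Pareto and lognormal tails, and for Weibull tails with shape parameter below one. If $\omega(n)\sim n/\log^\beta n$, it converges exactly when $\beta>2$.

\section{Coherent risk measures}\label{sec:risk}

A \emph{coherent risk measure} is a real-valued map $\rho$ on the bounded random variables of a standard atomless probability space that is increasing, subadditive and positively homogeneous, and satisfies $\rho(Y+a)=\rho(Y)+a$ for $a\in\R$. It is \emph{law-invariant} if $\rho(Y)$ depends only on the distribution of $Y$. We then regard it as a functional on $\mathcal P$.

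Let $\ES_0$ be the essential supremum. For a probability measure $m$ on $[0,1]$, the functional $\rho_m=\int\ES_\alpha\,m(d\alpha)$ is called a \emph{spectral risk measure} \citep{Acerbi2002}. The choice $m=\delta_1$ gives the mean. We use the following representation of \citet{Kusuoka2001}, in the form given by \citet{Jouini2006}.

\begin{thm}[Kusuoka]\label{thm:kusuoka}
For every law-invariant coherent risk measure $\rho$ there is a weakly compact convex set $\mathcal M$ of probability measures on $[0,1]$ such that $\rho=\sup_{m\in\mathcal M}\rho_m$.
\end{thm}

Following \citet{LiuWang2021}, we call $\rho$ a \emph{tail risk measure} if there is a $p\in(0,1)$ such that $\rho(P)=\rho(Q)$ whenever the quantile functions of $P$ and $Q$ agree on $(1-p,1)$.

Let $B_u=(1-u)\delta_0+u\delta_1$, and put
\[
h_m(u)=\rho_m(B_u),\qquad h(u)=\rho(B_u)=\sup_{m\in\mathcal M}h_m(u).
\]
For $u>0$ we have $h_m(u)=\int\min\{u/\alpha,1\}\,m(d\alpha)$, where the integrand equals $1$ at $\alpha=0$. Each $h_m$ is concave and increasing, with $h_m(0)=0$ and $h_m(1)=1$. If $P\in\mathcal P$ has distribution function $F_P$ and is supported in $[y_0,\infty)$, then
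\begin{equation}\label{eq:choquet}
\rho_m(P)=y_0+\int_{y_0}^\infty h_m(1-F_P(y))\,dy .
\end{equation}

\begin{lem}\label{lem:h}
Let $\rho$ be a law-invariant coherent risk measure.
\begin{enumerate}
\item[(i)] For $0<u<v<1$,
\[
\frac{1-h(u)}{1-u}\le\frac{h(v)-h(u)}{v-u}\le\frac{h(u)}u .
\]
\item[(ii)] We have $h(0+)=0$ if and only if $m(\{0\})=0$ for all $m\in\mathcal M$.
\item[(iii)] If $h(0+)=0$, there is a continuous $\psi:\R\to[1,\infty)$ such that $\rho(P_k)\to\rho(P)$ whenever $P_k\to P$ weakly in $\mathcal P$ and $\sup_k\int\psi\,dP_k<\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
By concavity, $h_m(u)/u$ and $(1-h_m(u))/(1-u)$ are decreasing in $u$. Taking the supremum and the infimum over $m$, respectively, shows the same for $h$. Rearranging gives (i).

The functions $m\mapsto h_m(u)$, $u>0$, are continuous on the compact set $\mathcal M$, and they decrease to $m(\{0\})$ as $u\downarrow0$. So (ii) follows from Dini's theorem.

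For (iii), choose $\psi$ even and increasing on $[0,\infty)$ with $h(1/\psi(y))\le e^{-|y|}$. Concavity gives $|h_m(u)-h_m(v)|\le h(|u-v|)$, so by \eqref{eq:choquet},
\[
|\rho(P_k)-\rho(P)|\le\int_\R h(|F_{P_k}(y)-F_P(y)|)\,dy .
\]
The integrand tends to zero almost everywhere. By Markov's inequality, $|F_{P_k}-F_P|\le C/\psi$ for some $C\ge1$. As $h(u)/u$ is decreasing, the integrand is at most $Ce^{-|y|}$, and dominated convergence applies.
\end{proof}

\section{Coherence, elicitability and sample size}\label{sec:main}

\subsection{A dichotomy}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $\rho=\sup_{m\in\mathcal M}\rho_m$ be a law-invariant coherent risk measure, with $\mathcal M$ as in Theorem~\ref{thm:kusuoka}.
\begin{enumerate}
\item[(a)] Suppose that $\Lambda(N)<\infty$. Then $\rho$ is $N$-elicitable if and only if $m(\{0\})=0$ for all $m\in\mathcal M$. In that case there is a score $s(x,Y_1,\dots,Y_N)$, with $N$ independent of the observations, that has the following properties.
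\begin{itemize}
\item It is continuous, and it is bounded uniformly in $x$ and in the sample size when the observations lie in a bounded set.
\item For every $P\in\mathcal P$, the function $\bar s(\cdot,P)$ is strictly decreasing on $(-\infty,\rho(P)]$ and strictly increasing on $[\rho(P),\infty)$.
\end{itemize}
\item[(b)] Suppose that $\Lambda(N)=\infty$ and that $\rho$ is $N$-elicitable. Then $\rho$ is not a tail risk measure. If $\rho=\rho_m$ is spectral, then either $m=\delta_1$ or the support of $m$ is all of $[0,1]$.
\end{enumerate}
\end{thm}

The proof is given in Sections~\ref{sec:conv} and~\ref{sec:div}. It turns on whether an expected score can vanish on an open set of distributions without vanishing identically.

If $\Lambda(N)<\infty$, it can. We construct statistics whose expectation is positive on a prescribed open set and zero elsewhere, and we assemble a score from them.

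If $\Lambda(N)=\infty$, it cannot. Suppose that a tail risk measure is elicitable, and consider distributions with atoms at $0<t<1$. When the atom at $t$ is heavy enough, the risk does not depend on its mass. The first order condition for the optimal forecast then holds on an interval of masses, and therefore it still holds when the mass is zero. But then the distribution no longer depends on $t$. Varying $t$ gives a whole interval of stationary forecasts for one distribution, and this contradicts strict consistency.

\begin{rem}
For one observation, \citet[Theorem 4.1]{Ziegel2016} obtains the condition $m(\{0\})=0$ together with further restrictions on $\mathcal M$ that leave only expectiles. By part (a), the first condition is the only one that survives when $\Lambda(N)<\infty$. Her argument rests on convexity of level sets, which is no longer necessary once two observations are allowed.
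\end{rem}

\subsection{Expected shortfall and spectral risk measures}

Expected shortfall turns out to be as hard to elicit as any weakly continuous functional.

\begin{cor}\label{cor:ES}
Let $\alpha\in(0,1)$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\Lambda(N)<\infty$.
\item[(ii)] $\ES_\alpha$ is $N$-elicitable.
\item[(iii)] Some law-invariant coherent tail risk measure is $N$-elicitable.
\item[(iv)] Every spectral risk measure $\rho_m$ with $m(\{0\})=0$ is $N$-elicitable.
\item[(v)] Every weakly continuous functional $\nu:\mathcal P\to\R$ is $N$-elicitable.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{thm:main} gives (i) $\Rightarrow$ (iv) $\Rightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (i). Proposition~\ref{prop:construct} below, applied to a countable convergence determining family of bounded continuous functions, shows that (i) implies (v). The proof of Theorem~\ref{thm:main}(b) for $\ES_\alpha$ uses only distributions on $[0,1]$. It therefore applies also to the weakly continuous functional $\ES_\alpha(\min\{Y^+,1\})$, so (v) implies (i).
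\end{proof}

Given $\varepsilon>0$ and $\beta>2$, take $n_0$ large, let $\prob(N\ge n)=\exp(-n/\log^\beta n)$ for $n\ge n_0$, and put the remaining mass at $1$. Then $\E N<1+\varepsilon$, and all five statements hold. For $\beta\le2$ they all fail.

Part (b) of the theorem also excludes every finite mixture of expected shortfalls other than the mean. These include the spectral risk measures that \citet{FisslerZiegel2016} elicit jointly with quantiles. The alternative of full support in (b) does occur. If $\prob(N=n)=C(1-C)^{n-1}$ with $C\in(0,1)$, then
\[
\rho(P)=\E_P\max\{Y_1,\dots,Y_N\}
\]
is $N$-elicitable by squared error. It is the spectral risk measure with $h(u)=u/(u+C(1-u))$, which is the upper bound $\mathfrak u_C$ of \citet{Ziegel2016}.

\begin{rem}
The score for ES is not the squared error against an unbiased estimator. By Lemma~\ref{lem:est} below, the expectation under $B_u$ of any $N$-admissible statistic is continuously differentiable in $u\in(0,1)$, whereas $\ES_\alpha(B_u)=\min\{u/\alpha,1\}$.
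\end{rem}

\subsection{A fixed number of observations}

For a fixed sample size $n$, exact elicitation of ES is impossible, so we ask how closely it can be approached. We normalize losses to lie in $[0,1]$, and consider scores $s(x,y_1,\dots,y_n)$ that are bounded and measurable for each $x$. Such a score \emph{has tolerance} $\varepsilon$ if, for every distribution $P$ on $[0,1]$, the function $\bar s(\cdot,P)$ is strictly decreasing on $(-\infty,\ES_\alpha(P)-\varepsilon]$ and strictly increasing on $[\ES_\alpha(P)+\varepsilon,\infty)$. Let $\varepsilon_n$ be the infimum of the attainable tolerances.

\begin{thm}\label{thm:fixed}
For all $\alpha\in(0,1)$ and $n\ge1$,
\[
\frac{1-\alpha}{1800\,n^2}\le\varepsilon_n\le\frac{216}{\alpha\,n^2}.
\]
\end{thm}

For comparison, the tolerance of the squared error against an estimator of ES is the maximal bias of that estimator. Its expectation under $B_u$ is a polynomial of degree at most $n$ in $u$. By the theorem of \citet{Bernstein1914} on the approximation of $|x|$, the bias is therefore at least of order $1/n$. The gain in Theorem~\ref{thm:fixed} comes from the rapid growth of Chebyshev-type polynomials outside their interval, which \citet{KlivansServedio2008} use in a similar way for intersections of half-spaces.

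\begin{proof}
By \citet{RockafellarUryasev2002}, $\ES_\alpha(P)$ is the minimum over $t\in[0,1]$ of the convex function $L_P(t)=t+\E_P(Y-t)^+/\alpha$.

\emph{Upper bound.} Let $k$ be the largest odd integer with $3k-2\le n$, so that $k\ge n/6$. The formula $R(\sin^2\theta)=\sin(k\theta)/(k\sin\theta)$ defines a polynomial $R$ of degree $(k-1)/2$. It has $R(0)=1$, all its zeros lie in $(0,1)$, and $|R(z)|\le\min\{1,1/(k\sqrt z)\}$ on $(0,1]$. The polynomial $q(z)=-zR(z)^6$ has degree at most $n$ and is non-positive on $[0,\infty)$. Moreover,
\begin{equation}\label{eq:q}
q(z)\ge|z|\quad(z\le0),\qquad |q(z)|\le k^{-2}\min\{1,(k^2z)^{-2}\}\quad(0<z\le1).
\end{equation}
Put $z(t)=\alpha(L_P(t)-r)$ and $V(r,P)=\int_0^1q(z(t))\,dt$. For $j\le n$, the power $z(t)^j$ is the expectation of $\prod_{i\le j}(\alpha(t-r)+(Y_i-t)^+)$. Hence there is a score with $\bar s(x,P)=\int_0^xV(r,P)\,dr$.

If $r\le\ES_\alpha(P)$, then $z\ge0$ and $V(r,P)\le0$. Now let $r\ge\ES_\alpha(P)+6/(\alpha k^2)$, and put $\delta=3/k^2$. Then $z\le1$ on $[0,1]$ and $\min z\le-2\delta$. Let $\mu=\Leb\{z\le-\delta\}>0$. For $a\ge0$, the contraction with factor $\delta/(a+2\delta)$ towards a minimizer of $z$ maps $\{z\le a\}$ into $\{z\le-\delta\}$, by convexity. Thus $\Leb\{z\le a\}\le\mu(2+a/\delta)$, and \eqref{eq:q} gives
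\[
\int_{\{z>0\}}|q(z(t))|\,dt\le k^{-2}\int_0^1\Leb\{z\le k^{-2}v^{-1/2}\}\,dv\le\frac{8\mu}{3k^2}.
\]
The set $\{z\le0\}$ contributes at least $3\mu/k^2$ to $V(r,P)$, so $V(r,P)>0$. As $V(\cdot,P)$ is a polynomial, it has only finitely many zeros. The score therefore has tolerance $6/(\alpha k^2)\le216/(\alpha n^2)$.

\emph{Lower bound.} Let $k=2n+1$, $\eta=1/(2\pi^2k^2)$ and $\kappa=(1-\alpha)/10$. For $\theta\in[0,1/2]$ put
\[
L_\theta(t)=\tfrac34+\kappa\big((t-\theta)^2+\eta\cos(2\pi kt)\big),\qquad t\in[0,1/2],
\]
and extend $L_\theta$ linearly to $[1/2,1]$ with $L_\theta(1)=1$. On $[0,1/2]$ we have $L_\theta''\ge0$ and $|L_\theta'|\le2\kappa\le1/5$. On $[1/2,1]$ the slope lies in $[2/5,3/5]$. So $L_\theta$ is convex, and $\alpha(1-L_\theta'(t+))$, $t\in[0,1)$, is the survival function of a distribution $P_\theta$ on $[0,1]$. Integration gives $L_{P_\theta}=L_\theta$.

For $\theta_j=j/(2k)$, $j=0,\dots,k$, the minimum of $L_{\theta_j}$ is attained at $t=\theta_j$. Hence
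\[
\ES_\alpha(P_{\theta_j})=\tfrac34+(-1)^j\kappa\eta .
\]
Suppose that a score has tolerance $\varepsilon<\kappa\eta$, and choose $x<x'$ within distance $\kappa\eta-\varepsilon$ of $3/4$. Then $\bar s(x,P_\theta)-\bar s(x',P_\theta)$ has strictly alternating signs at $\theta_0,\dots,\theta_k$. But the measure $P_\theta$ is a quadratic polynomial in $\theta$, so this difference is a polynomial of degree at most $2n<k$. This is impossible. Therefore $\varepsilon_n\ge\kappa\eta\ge(1-\alpha)/(1800n^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}\label{sec:conv}

The necessity of the condition in (a) follows from Lemma~\ref{lem:h}(ii) and the next lemma, which holds whatever the value of $\Lambda(N)$.

\begin{lem}\label{lem:nec}
If a law-invariant coherent risk measure is $N$-elicitable, then $h(0+)=0$.
\end{lem}

\begin{proof}
Suppose that $h(0+)>0$. The distributions $Q_u=(1-u)\delta_0+u\delta_{1/h(u)}$, $u\in(0,1)$, lie in one $\mathcal P_K$ and have risk $1$. So $\bar s(1,Q_u)<\bar s(0,Q_u)$. Run the score for a forecast $x$ under $Q_u$ and under $\delta_0$, with the same $\zeta$. The two runs agree if the $Q_u$-observations vanish up to the time at which the $\delta_0$-run stops. This fails with probability at most $u\E N$. By \eqref{eq:L2} and the Cauchy--Schwarz inequality, $\bar s(x,Q_u)\to\bar s(x,\delta_0)$ as $u\downarrow0$. Hence $\bar s(1,\delta_0)\le\bar s(0,\delta_0)$, which contradicts strict consistency at $\delta_0$.
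\end{proof}

For the rest of this subsection, $\Lambda(N)<\infty$ and $N$ is independent of the observations. Let $\mathcal T$ be the space of continuous functions $T:\bigcup_{n\ge1}\R^n\to\R$ such that
\[
\|T\|_K=\sup_n\sup_{[-K,K]^n}|T|<\infty\qquad\text{for every }K .
\]
We write $\bar T(P)=\E_PT(Y_1,\dots,Y_N)$. The next lemma combines the Poisson estimator of an exponential \citep[see][]{Beskos2006} with the classical construction of compactly supported functions by infinite convolution \citep{Ingham1934}.

\begin{lem}\label{lem:bump}
For every $\varepsilon>0$ there is a continuous $\varphi:\R\to[0,\infty)$, positive at $0$ and vanishing outside $(-\varepsilon,\varepsilon)$, with the following property. For any continuous functions $f_1,\dots,f_d:\R\to\R$ there is a $T\in\mathcal T$ such that
\[
\bar T(P)=\prod_{i=1}^d\varphi\Big(\int f_i\,dP\Big),\qquad P\in\mathcal P .
\]
\end{lem}

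\begin{proof}
\emph{A weight function.} Let $W:[0,\infty)\to[1,\infty)$ interpolate linearly the values $W(k/8)=1+\omega(k)$, $k=0,1,\dots$. It is increasing, and $\int_1^\infty l^{-3/2}W(l)^{1/2}dl<\infty$. These two facts imply $W(l)=o(l)$, and so $\omega(k)=o(k)$. For $r\ge0$ define $\lambda(r)>0$ and $\Theta(r)$ by
\[
\Theta(r)=W(\lambda(r))=\frac{1+r^2}{\lambda(r)} .
\]
Both functions are continuous and increasing, and $r/\lambda(r)\to0$ as $r\to\infty$. Since $\lambda(r)\le l$ implies $r\le(lW(l))^{1/2}$, Fubini's theorem gives
\begin{equation}\label{eq:Theta}
\int_0^\infty\frac{\Theta(r)}{1+r^2}\,dr=\int_0^\infty\!\!\int_{\lambda(r)}^\infty\frac{dl}{l^2}\,dr\le\int_{\lambda(0)}^\infty l^{-3/2}W(l)^{1/2}\,dl<\infty .
\end{equation}

\emph{Estimating exponentials.} Let $f=(f_1,\dots,f_d)$ and $\xi\in\R^d$. With $r=\max_i|\xi_i|$ and $\lambda=\lambda(r)$, put
\[
Z_\xi(y_1,\dots,y_n)=\sum_{k=0}^ne^{\omega(k)}e^{-\lambda}\frac{\lambda^k}{k!}\prod_{j=1}^k\Big(1+\frac{\ii\,\xi\cdot f(y_j)}\lambda\Big).
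\]
Let $M$ be the maximum of $\sum_i|f_i|$ on $[-K,K]$. For observations in $[-K,K]$, each factor in the product has modulus at most $q=(1+M^2r^2/\lambda^2)^{1/2}$. The moduli of the terms with $k\le8\lambda$ sum to at most
\[
\exp\big(W(\lambda)+\lambda(q-1)\big)\le\exp\big((1+M^2)\Theta(r)\big).
\]
For large $r$ we have $q\le2$. Since $k!\ge(k/e)^k$, the remaining terms then contribute at most $\sum_k(e/4)^ke^{\omega(k)}<\infty$. For $r$ in a bounded set, $\lambda q$ is bounded, and so is the whole series. Therefore
\begin{equation}\label{eq:Z}
\|Z_\xi\|_K\le C_M\exp\Big((1+M^2)\sum_{i=1}^d\Theta(|\xi_i|)\Big).
\end{equation}
The term with index $k$ is present in $Z_\xi(Y_1,\dots,Y_N)$ with probability $e^{-\omega(k)}$. Taking expectations term by term yields
\begin{equation}\label{eq:Zmean}
\E_PZ_\xi(Y_1,\dots,Y_N)=\exp\Big(\ii\,\xi\cdot\int f\,dP\Big).
\end{equation}

\emph{The function $\varphi$.} By \eqref{eq:Theta}, the series $\sum_l2^{-l}(l+\Theta(2^{l+1}))$ converges. So there are even integers $k_l$ with
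\[
\sum_l2^{-l}k_l<\infty,\qquad\frac{k_l}{l+\Theta(2^{l+1})}\to\infty .
\]
Choose $l_0$ with $3\sum_{l\ge l_0}2^{-l}k_l<\varepsilon$. Consider a sum of independent random variables, of which $k_l$ are uniform on $[-3\cdot2^{-l},3\cdot2^{-l}]$ for each $l\ge l_0$. Its characteristic function $\hat\varphi$ is even and non-negative, and $\hat\varphi(\xi)\le3^{-k_l}$ for $|\xi|\ge2^l$, $l\ge l_0$. Hence
\begin{equation}\label{eq:phihat}
\int_\R\hat\varphi(\xi)e^{A\Theta(|\xi|)}\,d\xi<\infty\qquad\text{for every }A>0 .
\end{equation}
By Fourier inversion, the sum has a continuous even density $\varphi$ with $\varphi(0)>0$. It vanishes outside $(-\varepsilon,\varepsilon)$. Finally, put
\[
T=(2\pi)^{-d}\operatorname{Re}\int_{\R^d}Z_\xi\prod_{i=1}^d\hat\varphi(\xi_i)\,d\xi .
\]
By \eqref{eq:Z}, \eqref{eq:phihat} and dominated convergence, $T\in\mathcal T$. By \eqref{eq:Zmean} and Fubini's theorem, it has the required expectation.
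\end{proof}

\begin{prop}\label{prop:construct}
Suppose that $\Lambda(N)<\infty$. Let $f_1,f_2,\dots$ be continuous functions, and let $\nu:\mathcal P\to\R$ satisfy $\nu(P_k)\to\nu(P)$ whenever $\int f_i\,dP_k\to\int f_i\,dP$ for all $i$. Then $\nu$ is $N$-elicitable, by a score with the properties listed in Theorem~\ref{thm:main}(a).
\end{prop}

\begin{proof}
Give $\mathcal P$ the topology generated by the maps $P\mapsto\int f_i\,dP$. It has a countable base, so $\nu$ is continuous. For any sequence $(T_k)$ in $\mathcal T$, the series $\sum_kc_k|T_k|$ with the weights
\begin{equation}\label{eq:weights}
c_k=2^{-k}/(1+\|T_k\|_k)
\end{equation}
converges in every seminorm $\|\cdot\|_K$.

Let $O\subset\mathcal P$ be open and $Q\in O$. Apply Lemma~\ref{lem:bump} to the functions $f_i-\int f_i\,dQ$, $i\le d$, with $d$ large and $\varepsilon$ small. This gives a $T\in\mathcal T$ such that $\bar T\ge0$ and $\{\bar T>0\}$ is an open neighbourhood of $Q$ contained in $O$. Countably many of these neighbourhoods cover $O$. Summing the corresponding statistics with the weights \eqref{eq:weights}, we obtain a $T_O\in\mathcal T$ such that $\bar T_O$ is positive on $O$ and zero elsewhere. We put $T_\emptyset=0$.

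Enumerate the pairs of rationals $a_k<b_k$. Let $\chi_k$ be the continuous function that equals $0$ on $(-\infty,a_k]$, equals $1$ on $[b_k,\infty)$, and is linear in between. Put $T_k=T_{\{\nu<a_k\}}-T_{\{\nu>b_k\}}$ and, with the weights \eqref{eq:weights},
\[
s(x,y_1,\dots,y_n)=\sum_kc_k\chi_k(x)T_k(y_1,\dots,y_n).
\]
This score is continuous, and $\sup_x\|s(x,\cdot)\|_K<\infty$ for every $K$. In particular, it is $N$-admissible. For $x<x'$,
\[
\bar s(x',P)-\bar s(x,P)=\sum_kc_k\big(\chi_k(x')-\chi_k(x)\big)\bar T_k(P).
\]
Suppose that $\nu(P)\le x$. If $\chi_k(x')>\chi_k(x)$, then $b_k>x\ge\nu(P)$, so $\bar T_k(P)\ge0$. The terms with $x<a_k<b_k<x'$ are positive. Hence the difference is positive. In the same way, it is negative if $x'\le\nu(P)$.
\end{proof}

Now let $m(\{0\})=0$ for all $m\in\mathcal M$. By Lemma~\ref{lem:h}(ii) and (iii), the proposition applies to $\rho$, with $f_1=\psi$ and a convergence determining family $f_2,f_3,\dots$ of bounded continuous functions. This proves part (a). \qed

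\begin{rem}
Compact supports enter only through the constant $M$ in \eqref{eq:Z}. If the $f_i$ are bounded, the same construction gives a bounded score on any class of distributions on which $\nu$ is weakly continuous. For ES this covers every uniformly integrable class, so heavy-tailed losses are not excluded.
\end{rem}

\subsection{Proof of Theorem \ref{thm:main}(b)}\label{sec:div}

Let $I\subset(0,1)$ be an open interval. A \emph{perturbation over $I$} consists of a finitely supported signed measure $\sigma$ of total mass zero and a number $w_1\in(0,1]$ with the following property. There is a $c>0$ such that, for all $u\in I$ and $w\in[0,w_1]$, the measure $B_u+w\sigma$ is a probability measure with mass at least $c$ at each of the points $0$ and $1$.

We first bound the expected score at complex values of the parameters. This does not depend on the value of $\Lambda(N)$.

\begin{lem}\label{lem:est}
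Fix an $N$-admissible score, a perturbation over $I$, and $K>0$. For $|x|\le K$, $u\in I$ and $w\in[0,w_1]$, put $D(x,u,w)=\bar s(x,B_u+w\sigma)$. Then $D=\sum_{j\ge0}D_j$, where $D_j$ is a polynomial in $(u,w)$ whose coefficients are bounded Borel functions of $x$. There is a constant $C$ such that, for $k\in\{0,1\}$, $w>0$ and $\eta\in\R$,
\begin{equation}\label{eq:est}
|\partial_u^kD_j(x,u,w+\ii\eta)|\le C2^{-j/4}\exp\big(-\tfrac18\omega(2^j)+C2^j\eta^2/w^2\big).
\end{equation}
The functions $\partial_uD(x,\cdot,w)$ are bounded and equicontinuous on $I$, uniformly in $x$ and $w$.
\end{lem}

\begin{proof}
Let $A=\{0,1\}\cup\operatorname{supp}\sigma$ and $P=B_u+w\sigma$. Integrating out $\zeta$ gives
\[
\E_P[S_x;\tau_x=n]=\sum_{y\in A^n}g_n(x,y)\prod_{i=1}^nP(\{y_i\}),
\]
with $g_n$ Borel and independent of $P$. The same sum with $|g_n|$ in place of $g_n$ is at most $\E_P[|S_x|;\tau_x=n]$. Let $D_j$ be the sum of these polynomials over $2^j\le n<2^{j+1}$.

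Let $u$ be within distance $c/2$ of $I$, and let $w\in(0,w_1]$. Replacing $(u,w)$ by $(u+\ii\eta',w+\ii\eta)$ adds a purely imaginary number to each mass $P(\{y\})$. For $y\notin\{0,1\}$ the ratio of the imaginary to the real part is $\eta/w$, and for $y\in\{0,1\}$ its modulus is at most $C(|\eta'|+|\eta|)$. Since $|1+\ii v|\le e^{v^2/2}$ for real $v$, we obtain
\begin{align*}
|D_j(x,u+\ii\eta',w+\ii\eta)|&\le\E_P[|S_x|;\tau_x\ge2^j]\exp\big(C2^j(\eta'^2+\eta^2/w^2)\big)\\
&\le C\pi_j^{1/2}\exp\big(C2^j(\eta'^2+\eta^2/w^2)\big),
\end{align*}
where $\pi_j=\prob(N\ge2^j)$ and the last step uses admissibility. In particular, the coefficients of $D_j$ are bounded in $x$.

For $u\in I$, Cauchy's estimate on the circle of radius $c2^{-j/2}/2$ about $u$ gives
\[
|\partial_u^kD_j(x,u,w+\ii\eta)|\le C2^{j/2}\pi_j^{1/2}\exp(C2^j\eta^2/w^2),\qquad k\in\{0,1\}.
\]
As $\pi_j\le4^{-j}\E N^2$, we have $2^{j/2}\pi_j^{1/2}\le C2^{-j/4}\pi_j^{1/8}$. This proves \eqref{eq:est}. For $\eta=0$ the bound extends to $w=0$ by continuity. So $\sum_jD_j$ and $\sum_j\partial_uD_j$ converge uniformly in $(x,u,w)$, and the last assertion follows.
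\end{proof}

The next lemma is a uniqueness theorem in the spirit of Beurling's work on quasi-analyticity \citep[Chapter VII]{Koosis1988}. We prove it in the form required, with no regularity of the sequence $(\omega_j)$ beyond monotonicity.

\begin{lem}\label{lem:qa}
Let $0\le\omega_0\le\omega_1\le\dots\le\infty$ satisfy $\sum_j(2^{-j}\omega_j)^{1/2}=\infty$. Let $J$ be an open interval, and let $\Phi_j$ be polynomials with
\[
|\Phi_j(w+\ii\eta)|\le\beta_j\exp(-\omega_j+C2^j\eta^2),\qquad w\in J,\ \eta\in\R,
\]
where $C>0$ and $\sum_j\beta_j<\infty$. If $\Phi=\sum_j\Phi_j$ vanishes on a non-empty open subinterval of $J$, then it vanishes on $J$.
\end{lem}

\begin{proof}
We may assume that $\sum_j\beta_j\le1$. For $l\ge0$ let $j(l)=\min\{j\;|\;\omega_j\ge4^l\}$. Then $\sqrt{\omega_j}\le1+\sum_{l:\,j(l)\le j}2^l$. Multiplying by $2^{-j/2}$ and summing over $j$ shows that $\sum_l2^{l-j(l)/2}=\infty$.

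Suppose that $\Phi=0$ on $[a-d,a]$, and let $b>a$ be a point of $J$. After decreasing $d>0$, we have $[a-d,b+d]\subset J$. By symmetry it suffices to show that $\Phi(b)=0$. Put
\[
G_l=\sum_{j<j(l)}\Phi_j,\qquad r_l=\min\{d,\,C^{-1/2}2^{l-j(l)/2}\}.
\]
Then $\sum_lr_l=\infty$. We have $|\Phi-G_l|\le\exp(-4^l)$ on $J$, and $|G_l|\le\exp(4^l)$ on every closed disc of radius $r_l$ with centre in $[a,b]$.

In the unit disc slit along $[-1,0]$, the harmonic measure of the slit tends to $1$ as the base point tends to $0$. By the two-constant theorem \citep[Section 4.3]{Ransford1995}, there is therefore an absolute constant $\theta\in(0,1)$ such that every polynomial $G$ satisfies
\[
\max_{[0,\theta]}|G|\le\Big(\max_{[-1,0]}|G|\Big)^{3/4}\Big(\max_{|z|\le1}|G(z)|\Big)^{1/4}.
\]
Let $l\ge2$ and $v\in[a,b]$, and suppose that $|\Phi|\le\exp(-4^l)$ on $[a-d,v]$. Then $|G_l|\le2\exp(-4^l)$ on $[v-r_l,v]$, and hence $|G_l|\le2\exp(-4^l/2)$ on $[v,v+\theta r_l]$. It follows that
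\[
|\Phi|\le3\exp(-4^l/2)\le\exp(-4^{l-1})\qquad\text{on }[a-d,v+\theta r_l].
\]
Given $l_0\ge1$, choose $L$ with $\theta\sum_{l_0<l\le L}r_l\ge b-a$. Start from $v=a$, and apply this step for $l=L,L-1,\dots$ until $b$ is reached. We obtain $|\Phi(b)|\le\exp(-4^{l_0})$. As $l_0$ is arbitrary, $\Phi(b)=0$.
\end{proof}

The following obstruction takes the place of convexity of level sets.

\begin{prop}\label{prop:obstruct}
Suppose that $\Lambda(N)=\infty$. Let $\nu:\mathcal P\to\R$, let $I\subset(0,1)$ be an open interval, and let $\kappa:I\to(0,\infty)$ and $t_0>0$. Put $\gamma_t(u)=\nu(B_u)+t\kappa(u)$, and assume the following.
\begin{enumerate}
\item[(i)] For each $t\in[0,t_0)$, the function $\gamma_t$ is increasing and bi-Lipschitz on $I$.
\item[(ii)] For each $t\in(0,t_0)$, there are a perturbation $(\sigma,w_1)$ over $I$ and a $w_0\in(0,w_1)$ such that $\nu(B_u+w\sigma)=\gamma_t(u)$ for all $u\in I$ and $w\in(w_0,w_1)$.
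\end{enumerate}
Then $\nu$ is not $N$-elicitable.
\end{prop}

\begin{proof}
Suppose that an $N$-admissible score is strictly consistent for $\nu$. By (i), $\kappa$ is Lipschitz, so there is a $K$ with $|\gamma_t|<K$ for all $t\in[0,t_0)$. Below, $\partial_u$ always denotes the derivative in the second argument.

\emph{Continuing the first order condition.} Fix $t\in(0,t_0)$ and $a,b\in I$. Let $D$ be as in Lemma~\ref{lem:est} for the perturbation in (ii), and put
\[
\Phi(w)=D(\gamma_t(b),b,w)-D(\gamma_t(a),a,w)-\int_a^b\partial_uD(\gamma_t(u),u,w)\,du .
\]
For $w\in(w_0,w_1)$ we use the envelope argument of \citet{MilgromSegal2002}. By consistency,
\[
H(u):=D(\gamma_t(u),u,w)=\min_{|x|\le K}D(x,u,w),
\]
so $H$ is Lipschitz. It lies below $D(\gamma_t(u),\cdot,w)$ and touches this function at $u$. Hence $H'(u)=\partial_uD(\gamma_t(u),u,w)$ wherever $H'$ exists, and $\Phi(w)=0$.

Replacing $D$ by $D_j$ in the definition of $\Phi$ gives polynomials $\Phi_j$. By \eqref{eq:est}, their sum converges to $\Phi$ uniformly on $[0,w_1]$. By \eqref{eq:est} and the divergence of the series \eqref{eq:dyadic}, Lemma~\ref{lem:qa} applies with $\omega_j=\omega(2^j)/8$ on every interval $(w',w_1)$ with $0<w'<w_0$. So $\Phi$ vanishes on $(0,w_1)$, and by continuity $\Phi(0)=0$.

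The function $\Psi(x,u)=D(x,u,0)=\bar s(x,B_u)$ does not depend on $t$. Using $\Psi(\gamma_t(b),b)-\Psi(\gamma_t(b),a)=\int_a^b\partial_u\Psi(\gamma_t(b),u)\,du$, we can write the equation $\Phi(0)=0$ as
\begin{equation}\label{eq:key}
\Psi(\gamma_t(b),a)-\Psi(\gamma_t(a),a)=\int_a^b\big(\partial_u\Psi(\gamma_t(u),u)-\partial_u\Psi(\gamma_t(b),u)\big)\,du .
\end{equation}
This holds for all $t\in(0,t_0)$ and $a,b\in I$.

\emph{The expected score is constant on an interval.} Consider the open set
\[
\mathcal R=\{(x,a)\;|\;a\in I,\ \gamma_0(a)<x<\gamma_0(a)+t_0\kappa(a)\}.
\]
Let $(x,a)\in\mathcal R$, so that $x=\gamma_t(a)$ for some $t\in(0,t_0)$. By (i), every $x'$ near $x$ has the form $\gamma_t(b)$ with $|b-a|\le C|x'-x|$. Since $\partial_u\Psi$ is bounded, \eqref{eq:key} shows that $\Psi(\cdot,a)$ is continuous at $x$.

Next, $\partial_u\Psi$ is jointly continuous at $(x,a)$. Indeed, given $\varepsilon>0$, equicontinuity provides a $\delta>0$ with $(x,a+\delta)\in\mathcal R$ and
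\[
\Big|\partial_u\Psi(x',a')-\frac{\Psi(x',a+\delta)-\Psi(x',a)}\delta\Big|\le\varepsilon,\qquad|x'|\le K,\ |a'-a|\le\delta .
\]
By the previous paragraph, the difference quotient is continuous in $x'$ at $x$, and the claim follows.

Consequently the right-hand side of \eqref{eq:key} is $o(|b-a|)$ as $b\to a$. So $\Psi(\cdot,a)$ is differentiable at $x$, with derivative zero. This holds at every point of $\mathcal R$. Thus, for each $a\in I$, the function $\Psi(\cdot,a)$ is constant on the interval $\{x\;|\;(x,a)\in\mathcal R\}$.

Finally, fix $a\in I$, and let $x=\nu(B_a)$ and $x'=x+t_0\kappa(a)/2$. For $u<a$ close to $a$, both $(x,u)$ and $(x',u)$ lie in $\mathcal R$, because $\gamma_0$ is strictly increasing. So $\Psi(x,u)=\Psi(x',u)$. Letting $u\uparrow a$ gives $\bar s(x,B_a)=\bar s(x',B_a)$, which contradicts strict consistency.
\end{proof}

We can now prove part (b). Let $\Lambda(N)=\infty$, and let $\rho$ be $N$-elicitable. Then $h(0+)=0$ by Lemma~\ref{lem:nec}. In each excluded case we verify the assumptions of Proposition~\ref{prop:obstruct} with $\nu=\rho$, which gives a contradiction.

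\emph{Tail risk measures.} Suppose that $\rho$ depends only on the quantiles in $(1-p,1)$. Choose $\delta>0$ with $3\delta<1-p$ and $h(2\delta)<1$. Let $I=(\delta,2\delta)$, $\kappa=1-h$ and $t_0=1$. Then $\gamma_t=t+(1-t)h$, and (i) follows from Lemma~\ref{lem:h}(i). For (ii), take $\sigma=\delta_t-\delta_0$ and $(w_0,w_1)=(p,p+\delta)$. For $w\in(w_0,w_1)$, the distributions
\[
B_u+w\sigma=(1-u-w)\delta_0+w\delta_t+u\delta_1\qquad\text{and}\qquad(1-u)\delta_t+u\delta_1
\]
have the same quantiles in $(1-p,1)$. The second has risk $t+(1-t)h(u)$, as required.

\emph{Spectral risk measures.} Suppose that $\rho=\rho_m$, that $m\ne\delta_1$, and that $m$ vanishes on an interval $(a,b)$ with $0<a<b<1$. On this interval,
\[
h(u)=A+Gu,\qquad A=m([0,a]),\quad G=\int_{[b,1]}\frac{m(d\alpha)}\alpha .
\]
If $G=0$, then $\rho$ is a tail risk measure. So let $G>0$. We take $t_0=\delta=(b-a)/5$, an interval $I\subset(a,b)$ and a constant $\kappa$, so that (i) holds.

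If $A>0$, let
\[
I=(a+3\delta,a+4\delta),\quad\sigma=t\delta_0-(1+t)\delta_1+\delta_{1+t},\quad(w_0,w_1)=(a,a+\delta).
\]
The masses of $B_u+w\sigma$ at $0$ and $1$ are at least $\delta$ for $w\in[0,w_1]$. For $w\in(w_0,w_1)$, both $w$ and $u-tw$ lie in $(a,b)$, and \eqref{eq:choquet} gives
\[
\rho(B_u+w\sigma)=h(u-tw)+th(w)=h(u)+tA .
\]
So (ii) holds with $\kappa=A$.

If $A=0$, then $m$ is carried by $[b,1]$, and $G>1$ because $m\ne\delta_1$. Let
\[
I=(a+\delta,a+2\delta),\quad\sigma=\delta_{-t}-(1+t)\delta_0+t\delta_1,\quad(w_0,w_1)=(1-b,1-b+\delta).
\]
Again the masses at $0$ and $1$ are at least $\delta$. For $w\in(w_0,w_1)$, both $1-w$ and $u+tw$ lie in $(a,b)$, and
\[
\rho(B_u+w\sigma)=-t+th(1-w)+h(u+tw)=h(u)+t(G-1).
\]
So (ii) holds with $\kappa=G-1$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Discussion}\label{sec:disc}

Forecasts of ES, and of every law-invariant coherent risk measure that puts no weight on the worst case, can be ranked by a strictly consistent score without any auxiliary forecast. What is needed is an occasional long run of observations from one distribution, and the series \eqref{eq:Lambda} says exactly how rare such runs may be. Suppose, for example, that losses are independent within observed regimes, that the regime durations are independent of the losses, and that one forecast is issued per regime. With geometric durations, as in a Markov switching model, no admissible score ranks ES forecasts consistently, however long the regimes are on average. With lognormal durations such a score exists, however short they are on average.

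The positive result is an existence theorem. It gives no useful lower bound on the expected score difference between a correct and an incorrect forecast, and tests based on the constructed score may have very little power. It would be valuable to know the best trade-off between this difference and the tail of $N$. We have also assumed independence and a constant distribution within each block. Where that is not plausible, the joint scores of \citet{FisslerZiegel2016} remain the natural tool.

When $\Lambda(N)=\infty$, Theorem~\ref{thm:main} excludes all tail risk measures, but it does not list the coherent risk measures that remain. For $N\equiv1$ they are the expectiles of \citet{Ziegel2016}. For geometric $N$ they include the spectral risk measure $\mathfrak u_C$. In view of \citet{NacuPeres2005}, it is natural to ask whether a spectral risk measure that is elicitable from a sample size with exponential tails must have a function $h$ that is real analytic on $(0,1)$.

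\end{document}
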